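# Sparse Changes in Networks that Obey Conservation Laws Need Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Power grids, water systems and opinion networks are governed by balance equations, which tie node potentials to injected flows. Differential analysis seeks the sparse difference between two such networks on $p$ nodes from samples of their potentials. The available guarantee asks for order $pd^2\log p$ samples, where $d$ is the degree of the difference, while simulations suggest $d^2\log p$. We show that the factor $p$ is essentially unavoidable. For element-wise accuracy $\epsilon$, the minimax sample complexity is $p^{1-\Theta(1/\log(1/\epsilon))}$. The lower bound holds even if the networks are well conditioned, the irrepresentability condition holds, and the change is confined to six known nodes. One-sided changes, such as line outages, behave differently. On a bounded number of nodes, their sample complexity is $\sqrt p$ up to a logarithmic factor, and a new estimator built from small convex programs attains it.

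## 1 Introduction

Let $\mathcal G$ be a weighted graph on $[p]$ with an invertible Laplacian $B^*$. A vector $X$ of injected flows produces node potentials $Y$ through the *balance equation* $B^*Y=X$. When the flows are random and unobserved, the network has to be learned from the distribution of $Y$ [3]. *Differential network analysis* starts from two such systems and asks only for $\Delta^*=B_2^*-B_1^*$. The hope is that a sparse change costs few samples, however dense the networks are.

Rayas, Anguluri, Cheng and Dasarathy [2] proposed a direct estimator of $\Delta^*$ based on square roots of sample covariance matrices. Cheng, Rayas, Anguluri and Dasarathy [1] state a guarantee for it with $n\gtrsim pd^2\log p$ samples, where $d$ is the largest number of nonzero entries in a row of $\Delta^*$. Their experiments point to $d^2\log p$. They attribute the factor $p$ to a loose perturbation bound for the matrix square root, and leave its removal open. The expectation is natural, because sparse differences of precision matrices can be estimated with logarithmically many samples under analogous assumptions [4, 5].

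We answer this question in the negative, for every estimator, and determine the correct order.

- **General changes.** Accuracy $\epsilon$ requires $p^{1-\Theta(1/\log(1/\epsilon))}$ samples, even when at most eight edges change and the assumptions of [1] hold with absolute constants. This many samples also suffice to estimate each network separately. Sparsity of the change can therefore improve only the constant inside $\Theta(\cdot)$.
- **One-sided changes.** If $\Delta^*$ is semidefinite and touches a bounded number of nodes, the exponent of $p$ is exactly $1/2$ at every small fixed accuracy.

The closest earlier result is that of Kong and Valiant [7]. They obtain an exponent of the same form for the unexplained variance in a regression with a dense coefficient vector. Our general upper bound adapts their method of polynomial approximation. Their lower bound does not give ours, since the difference here is exactly sparse, which is what makes the precision-matrix problem easy. Gangrade, Nazer and Saligrama [6] show that change detection in Markov random fields can be as hard as structure learning, but their Gaussian bound is logarithmic in $p$.

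Our proof borrows the information-percolation inequality of Abbe and Boix-Adserà [8] (see also Polyanskiy and Wu [9]) and Gremban's double cover [10]. The construction of indistinguishable sparse changes and the estimator for one-sided changes are, to our knowledge, new.

## 2 Preliminaries and Background

For $i\in\{1,2\}$, we observe $n$ independent copies of $Y_i=(B_i^*)^{-1}X_i$. The two samples are independent, and $B_i^*$ is symmetric positive definite. Except in Corollary 2, we take $X_i\sim\mathcal N(0,I)$, so that
$$Y_i\sim\mathcal N(0,\Sigma_i),\qquad \Sigma_i=G_i^2,\qquad G_i=(B_i^*)^{-1}.$$
Let $S$ be the support of $\Delta^*$ and $s=|S|$. A node is *changed* if its row of $\Delta^*$ is nonzero.

We write $\|A\|_\infty$ for the largest absolute entry and $\|A\|_{1,\infty}$ for the largest absolute row sum. The operator, Frobenius and nuclear norms are $\|A\|_{op}$, $\|A\|_F$ and $\|A\|_*$. The matrix $|A|$ is the entrywise absolute value, while $\operatorname{mod}(A)=(A^\top A)^{1/2}$. We use two standard inequalities [11, 12]:
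$$\|A^{1/2}-A'^{1/2}\|_{op}\le\|A-A'\|_{op}^{1/2}\quad\text{for }A,A'\succeq0,\tag{1}$$
$$\|\operatorname{mod}(A)-\operatorname{mod}(A')\|_F\le\sqrt2\,\|A-A'\|_F\quad\text{for all }A,A'.\tag{2}$$

The analysis in [1] involves the Hessian $\Gamma^*=\frac12(G_1\otimes G_2+G_2\otimes G_1)$. It treats $\kappa_\Gamma=\|(\Gamma^*_{S,S})^{-1}\|_{1,\infty}$ and $M=\max_i\|G_i\|_\infty$ as constants, and assumes the irrepresentability condition
$$\max_{e\notin S}\|\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}\|_1\le1-\alpha.\tag{3}$$

## 3 Network Classes

**Definition 1.** For $\kappa>1$ and $p\ge2$, let $\mathcal P_p(\kappa)$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/\kappa,\kappa]$. Let $\mathcal L_p(\kappa)\subset\mathcal P_p(\kappa)$ consist of the *generalized Laplacians*, the matrices whose off-diagonal entries are nonpositive.

Our lower bounds hold in the smaller class and our upper bounds in the larger one.

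**Definition 2 (Sample complexity).** For a class $\mathcal C$ of pairs $(B_1^*,B_2^*)$, let $n^*(\mathcal C,\epsilon)$ be the least $n\ge1$ for which some estimator satisfies $\mathbb P(\|\widehat\Delta-\Delta^*\|_\infty\le\epsilon)\ge2/3$ throughout $\mathcal C$.

**Definition 3 (One-sided change).** The change is *one-sided* if $\Delta^*\succeq0$.

Adding or strengthening edges gives a one-sided change. So does removing or weakening edges, after the two samples are exchanged.

Below, $c,C,\epsilon_0$ are positive constants that depend only on $\kappa$, and $c,C$ may change from line to line. We always take $0<\epsilon\le\epsilon_0$ and write $L=\log(1/\epsilon)$.

## 4 Statement of Main Results

The first result shows that it is hard even to choose between two known candidates for the change.

**Theorem 1.** There are symmetric matrices $\Delta^{(0)}$ and $\Delta^{(1)}$ with the following properties.

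(a) Both are supported on the same six nodes, have zero diagonal, and satisfy $s\le16$ and $d\le4$. Their supports differ, and all their nonzero entries have magnitude at least $3\epsilon$.

(b) Suppose that
$$1\le n\le c\,L^{-2}\,p^{\,1-C/L}.$$
Then every test of $\Delta^*=\Delta^{(0)}$ against $\Delta^*=\Delta^{(1)}$ errs with probability at least $3/8$ for some $B_1^*,B_2^*\in\mathcal L_p(\kappa)$ satisfying one of the two hypotheses.

In particular, at this sample size neither support recovery nor estimation to accuracy $\epsilon$ can succeed uniformly with probability $2/3$.

The matching upper bound makes no use of sparsity.

**Theorem 2.** If $n\ge C\,(L\,p^{1-c/L}+\epsilon^{-C})\log p$, there is an estimator such that, for all $B_1^*,B_2^*\in\mathcal P_p(\kappa)$,
$$\mathbb P(\|\widehat\Delta-\Delta^*\|_\infty\le\epsilon)\ge1-p^{-2}.$$

**Corollary 1.** Let $\mathcal C\subseteq\mathcal P_p(\kappa)^2$ contain all pairs in $\mathcal L_p(\kappa)^2$ with $1\le s\le16$ and $d\le4$.

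(a) For fixed $\epsilon$ and all large $p$, we have $p^{1-C/L}\le n^*(\mathcal C,\epsilon)\le p^{1-c/L}$.

(b) Fix $\delta>0$. No estimator is uniformly consistent over $\mathcal C$ with $n\le p^{1-\delta}$. No estimator attains accuracy $p^{-\delta}$ with $n=o(p/\log^2p)$.

(c) For $\kappa=1.01$, these conclusions apply to the class of pairs with $d\le4$ and $s\le 16$ that satisfy (3) with $\alpha=1/2$, $\kappa_\Gamma\le3/2$ and $M\le1.01$.

*Proof.* Part (a) combines the two theorems. For (b), apply Theorem 1 first with a fixed $\epsilon$ such that $C/L<\delta$, and then with $\epsilon=p^{-\delta}$.

For (c), every entry of $\Gamma^*-I$ has magnitude at most $\kappa^2-1\le1/48$. If $s\le16$, then $\|\Gamma^*_{S,S}-I\|_{1,\infty}\le1/3$, and $\|\Gamma^*_{e,S}\|_1\le1/3$ for $e\notin S$. Hence $\kappa_\Gamma\le3/2$ and (3) holds with $\alpha=1/2$. Also $M\le\kappa$. □

The lower bound also covers physical resistor networks. A *grounded Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and positive row sums.

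**Corollary 2.** There is a deterministic diagonal matrix $M_X\succeq I$ such that $M_XB_i^*M_X$ is a grounded Laplacian for every network used to prove Theorem 1. Its lower bounds for support recovery and estimation therefore hold for grounded Laplacians driven by independent injections with known covariance $M_X^2$.

One-sided changes are easier, though their cost is still polynomial in $p$.

**Theorem 3.** Let $\mathcal C_k^+$ be the class of pairs in $\mathcal P_p(\kappa)^2$ whose change is one-sided and has at most $k$ changed nodes.

(a) If $n\ge C\,(k^3\epsilon^{-4}\sqrt p+k^6\epsilon^{-8})\log p$, there is an estimator with $\mathbb P(\|\widehat\Delta-\Delta^*\|_F\le\epsilon)\ge1-p^{-2}$ throughout $\mathcal C_k^+$. It need not know the changed nodes.

(b) For $k\ge2$, we have $n^*(\mathcal C_k^+,\epsilon)\ge c\sqrt p$. This holds even for pairs in $\mathcal L_p(\kappa)^2$ that differ only in the conductance of one known edge.

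## 5 Proof Outline of Main Results

For the lower bounds, we build small matrices whose covariances agree near the changed coordinates although the changes differ. We then spread each remaining coordinate over many nodes with random signs. Each step away from the changed coordinates costs the observer a factor of order $n/p$ in information.

For the upper bounds, we express $\Delta^*$ through products of the covariance matrices. A product of $j$ factors can be estimated entrywise from about $p^{1-1/j}$ samples. General changes need $j\asymp L$, while an exact identity with $j=2$ is available for one-sided changes.

### 5.1 The matched-pair method

Set $\tau=(1-1/\kappa)/100$. For $r$ a multiple of three, divide $[r]$ into consecutive triples, called *layers* $0,1,\dots$. Let $\ell(u)$ be the layer of $u$. Call a symmetric $r\times r$ matrix $H$ *layered* if its spectrum lies in $[1-\tau,1+\tau]$ and $(H^{-2})_{uv}=0$ whenever $|\ell(u)-\ell(v)|>1$.

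**Definition 4.** For $m\ge1$, two pairs $(H_1,H_2)$ and $(H_1',H_2')$ of layered matrices are *$m$-matched* if:

(i) $H_i^{-2}$ and $(H_i')^{-2}$ have the same leading $3m\times3m$ block, for $i=1,2$;

(ii) $H_2-H_1$ and $H_2'-H_1'$ vanish outside their leading $3\times3$ blocks, which we call $D$ and $D'$.

### 5.2 Supporting Results and Lemmas

#### 5.2.1 Different changes with equal moments

**Lemma 1 (Existence of matched pairs).** There is $\rho=\rho(\tau)\in(0,1)$ such that, for every $m\ge1$ and $0<t\le\rho^m$, there are $m$-matched pairs of size $r\le42m$ with
$$D=-2\begin{pmatrix}0&w&0\\w&0&0\\0&0&0\end{pmatrix},\qquad D'=-2\begin{pmatrix}0&w&t\\w&0&0\\t&0&0\end{pmatrix},\qquad w\ge\tau/2 .$$

*Proof.* **Step 1: prescribing moments.** Let $J=4m+3$. Take equally spaced points $x_1=1-\tau,\dots,x_J=1+\tau$, and write $\langle\phi\rangle=J^{-1}\sum_i\phi(x_i)$. Put $\mu_l=\langle x^l\rangle$ and $w=\langle(x-1)^2\rangle^{1/2}$. Then $\mu_1=1$ and $w\ge\tau/\sqrt3$.

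A Vandermonde matrix is invertible, so the $J$ moments $\langle x^l\phi\rangle$, $-4m\le l\le2$, can be prescribed freely. To bound $\phi$, note that $\phi(x_i)=J\langle q_i\phi\rangle$, where
$$q_i(x)=\Big(\frac{x_i}{x}\Big)^{4m}\prod_{i'\ne i}\frac{x-x_{i'}}{x_i-x_{i'}}$$
is a linear combination of these powers of $x$. We have
$$\prod_{i'\ne i}|x_i-x_{i'}|=\Big(\frac{2\tau}{J-1}\Big)^{J-1}(i-1)!\,(J-i)!\ge(\tau/e)^{J-1}.$$
Summing the absolute coefficients of $q_i$ gives
$$\max_i|\phi(x_i)|\le J(6e/\tau)^J\max_{-4m\le l\le2}|\langle x^l\phi\rangle|.\tag{4}$$

Define three functions $h,h',g$ by
$$\langle x^{1-2j}h\rangle=-\tfrac t2\mu_{-2j},\qquad\langle x^{1-2j}h'\rangle=\tfrac t2\mu_{-2j}\qquad(1\le j\le2m),$$
$$\langle xh'\rangle=t,\qquad\langle x^2g\rangle=t^2,$$
with all their other moments in the range $-4m\le l\le2$ equal to zero. The prescribed values have magnitude at most $2^{4m}t$. By (4), we can choose $\rho(\tau)$ so that $|h|,|h'|,|g|\le1/2$ whenever $t\le\rho^m$.

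**Step 2: two frames.** Consider the space of functions from $\{x_1,\dots,x_J\}$ to $\mathbb R^2$, with inner product $\langle y\cdot z\rangle$. Let $\mathsf B$ be multiplication by $x$. Define
$$z_1=(1,0),\qquad z_3=\big(h,\sqrt{1-h^2}\big),\qquad f=\mathsf Bz_1+tz_3,$$
$$z_1'=\big(\sqrt{1+g},0\big),\qquad z_3'=\Big(\frac{h'}{\sqrt{1+g}},\sqrt{1-\frac{h'^2}{1+g}}\Big),\qquad f'=\mathsf Bz_1'.$$
Write $[y,z]_j=\langle x^{-2j}\,y\cdot z\rangle$. For $0\le j\le2m$, the prescribed moments give
$$\begin{aligned}
[z_1,z_1]_j=[z_3,z_3]_j&=\mu_{-2j}=[z_1',z_1']_j=[z_3',z_3']_j,\\
[z_1,z_3]_j&=0=[z_1',z_3']_j,\\
[z_1,f]_j&=\mu_{1-2j}=[z_1',f']_j,\\
[z_3,f]_j&=\langle x^{1-2j}h\rangle+t\mu_{-2j}=\langle x^{1-2j}h'\rangle=[z_3',f']_j,\\
[f,f]_j&=\mu_{2-2j}+2t\langle x^{1-2j}h\rangle+t^2\mu_{-2j}=\mu_{2-2j}+t^2\mathbf 1_{\{j=0\}}=[f',f']_j.
\end{aligned}$$
Set $z_2=(f-z_1-tz_3)/w$ and $z_2'=(f'-z_1'-tz_3')/w$. By bilinearity,
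$$[z_a,z_b]_j=[z_a',z_b']_j\qquad(1\le a,b\le3,\ 0\le j\le2m).\tag{5}$$
Since $z_2=((x-1)/w,0)$ and $\langle h\rangle=\langle xh\rangle=0$, the vectors $z_1,z_2,z_3$ are orthonormal. By (5) with $j=0$, so are $z_1',z_2',z_3'$. Moreover,
$$\mathsf Bz_1=z_1+wz_2,\qquad\mathsf Bz_1'=z_1'+wz_2'+tz_3'.\tag{6}$$

**Step 3: layers.** We use the block Lanczos construction. Let $\mathcal K_j=\operatorname{span}\{\mathsf B^{-2l}z_a:0\le l\le j,\ a\le3\}$ and $\mathcal K_{-1}=\{0\}$. The spaces $\mathcal K_j\ominus\mathcal K_{j-1}$ have dimension at most three and vanish for $j\ge2J$. The operator $\mathsf B^{-2}$ is symmetric and maps $\mathcal K_j$ into $\mathcal K_{j+1}$, so it is block tridiagonal with respect to these spaces. Their sum is invariant under $\mathsf B^{-2}$, and hence under $\mathsf B$.

Define $\mathcal K_j'$ in the same way from the primed vectors. By (5), the map $\mathsf B^{-2l}z_a\mapsto\mathsf B^{-2l}z_a'$ extends to an isometry from $\mathcal K_{m-1}$ onto $\mathcal K'_{m-1}$. It sends $\mathcal K_j$ onto $\mathcal K_j'$ for $j<m$ and preserves the quadratic form of $\mathsf B^{-2}$.

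Choose orthonormal bases of the spaces $\mathcal K_j\ominus\mathcal K_{j-1}$, starting with $z_1,z_2,z_3$. On the primed side, use their images for $j<m$ and any orthonormal bases for $j\ge m$. Pad each of the $2J$ layers to dimension three with uncoupled coordinates on which the operator equals $1$, in the same positions on both sides for $j<m$.

The matrices $H,H'$ of $\mathsf B$ in these bases are layered and have size $r=6J\le42m$. Their inverse squares have the same leading $3m\times3m$ block.

**Step 4: the change.** Let $U=\operatorname{diag}(-1,1,\dots,1)$. Take the pairs $(H,UHU)$ and $(H',UH'U)$. Conjugation by $U$ preserves the conclusions of Step 3. It negates the off-diagonal entries of the first row and column and changes nothing else. By (6), the differences are the stated $D$ and $D'$. □

#### 5.2.2 Hiding the deep layers

**Lemma 2 (Information percolation [8]).** Give the vertices of a finite graph independent uniform signs $\sigma_x$. For each edge $e$, let $\sigma_e$ be the product of its two signs, and observe $\xi_e=\lambda_e\sigma_e+Z_e$ with independent standard Gaussian noise. Let $V_0$ be a set of vertices. For $x\notin V_0$ and $y\ne x$,
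$$\mathbb E\big[\mathbb E(\sigma_x\sigma_y\mid\xi,\sigma_{V_0})^2\big]\le\sum_\pi\prod_{e\in\pi}\lambda_e^2,$$
where $\pi$ ranges over the self-avoiding paths from $x$ to $V_0\cup\{y\}$.

*Proof.* Theorem 3.6 of [8] states the following for independent symmetric binary-input channels on the edges. The quantity $\mathbb E[\mathbb E(\sigma_x\sigma_y\mid\xi)^2]$ is at most the probability that $x$ and $y$ are connected when each edge is independently open with probability $\mathbb E[\mathbb E(\sigma_e\mid\xi_e)^2]$.

For a Gaussian edge, this probability is $\mathbb E\tanh(\lambda_e^2+\lambda_eZ_e)\le\lambda_e^2$, since $\tanh$ is odd and 1-Lipschitz. Now join one new vertex to all of $V_0$ by noiseless edges. Its sign is independent of all pairwise products, so the new observations give the same conditional mean of $\sigma_x\sigma_y$ as revealing $\sigma_{V_0}$. An open connection from $x$ to $y$ contains an open path in the original graph from $x$ to $V_0\cup\{y\}$. A union bound finishes the proof. □

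**Lemma 3 (Central Lemma).** There is an absolute constant $c_1>0$ with the following property. Suppose that $m$-matched pairs of size $r$ are given and that
$$1\le n\le c_1r^{-2}p^{m/(m+1)}.$$
Then there are two priors on $\mathcal L_p(\kappa)^2$ under which the laws of the data are within $1/4$ in total variation. Under these priors, $\Delta^*$ vanishes outside six fixed nodes, where it equals, respectively,
$$\frac12\begin{pmatrix}D&-D\\-D&D\end{pmatrix}\qquad\text{and}\qquad\frac12\begin{pmatrix}D'&-D'\\-D'&D'\end{pmatrix}.\tag{7}$$

The proof is in Appendix A.1.

#### 5.2.3 Products of covariance matrices

**Lemma 4 (Control of the noise).** Let $\widehat\Sigma^{(1)},\dots,\widehat\Sigma^{(j)}$ be independent sample second-moment matrices. Each is formed from $\nu$ independent centered Gaussian vectors in $\mathbb R^p$, with covariance $\Sigma^{(l)}\preceq I$. Then $\widehat\Sigma^{(j)}\cdots\widehat\Sigma^{(1)}$ has mean $\Sigma^{(j)}\cdots\Sigma^{(1)}$, and each entry has variance at most
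$$\frac{2j}\nu\Big(1+\frac{p+1}\nu\Big)^{j-1}.$$

*Proof.* For one factor and fixed vectors $a,b$,
$$\operatorname{Var}(a^\top\widehat\Sigma b)=\frac{(a^\top\Sigma a)(b^\top\Sigma b)+(a^\top\Sigma b)^2}\nu\le\frac{2\|a\|^2\|b\|^2}{\nu}.$$
Summing the equality over the coordinate vectors $a$ gives $\mathbb E\|\widehat\Sigma b\|^2\le(1+(p+1)/\nu)\|b\|^2$. The error in entry $(u,v)$ is
$$\sum_{l=1}^je_u^\top\Sigma^{(j)}\cdots\Sigma^{(l+1)}\big(\widehat\Sigma^{(l)}-\Sigma^{(l)}\big)\widehat\Sigma^{(l-1)}\cdots\widehat\Sigma^{(1)}e_v.$$
These terms are martingale differences, and the $l$-th has variance at most $\frac2\nu(1+\frac{p+1}\nu)^{l-1}$. □

#### 5.2.4 An exact formula for one-sided changes

Let $T$ be a nonempty set containing the changed nodes, and let $I_T$ consist of the columns of the identity indexed by $T$. Put
$$\Omega_i=(\Sigma_i)_{T,T},\qquad Q_i=\Sigma_iI_T\,\Omega_i^{-1/2}.$$

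**Lemma 5 (Nuclear-norm Procrustes identity).** Suppose that $B_1^*,B_2^*\in\mathcal P_p(\kappa)$ and $\Delta^*\succeq0$. There is an orthogonal matrix $O_*$ such that
$$\Delta^*_{T,T}=\Omega_1^{-1/2}\operatorname{mod}(Q_1-Q_2O_*)\,O_*^\top\,\Omega_2^{-1/2}.\tag{8}$$
Moreover, for every $O$ with $\|O\|_{op}\le1$,
$$\|Q_1-Q_2O\|_*\ge\|Q_1-Q_2O_*\|_*+\frac1{2\kappa}\|O-O_*\|_F^2.\tag{9}$$

*Proof.* The matrices $V_i=G_iI_T\Omega_i^{-1/2}$ have orthonormal columns, and $Q_i=G_iV_i$. The identity $G_1-G_2=G_1\Delta^*G_2$ shows that the range of $G_2I_T$ lies in that of $G_1I_T$. The ranges have equal dimension, so $V_1=V_2O_*$ for an orthogonal $O_*$. Write $V=V_1$. The same identity gives
$$G_1-G_2=VPV^\top,\qquad P=\Omega_1^{1/2}\Delta^*_{T,T}\Omega_2^{1/2}O_*.$$
Since $B_2^*\succeq B_1^*$, we have $G_1\succeq G_2$, and so $P\succeq0$. Also $Q_1-Q_2O_*=(G_1-G_2)V=VP$. Thus $\operatorname{mod}(Q_1-Q_2O_*)=P$, which proves (8).

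Let $\Xi=O_*^\top O$. Duality between the nuclear and operator norms gives
$$\|Q_1-Q_2O\|_*\ge\operatorname{tr}V^\top(Q_1-Q_2O)=\operatorname{tr}P+\operatorname{tr}\big[V^\top G_2V(I-\Xi)\big].$$
The symmetric part of $I-\Xi$ is positive semidefinite, and $V^\top G_2V\succeq\kappa^{-1}I$. The last trace is therefore at least $\kappa^{-1}\operatorname{tr}(I-\Xi)$. Finally, $\|\Xi\|_F^2\le|T|$ implies $\|I-\Xi\|_F^2\le2\operatorname{tr}(I-\Xi)$. This proves (9). □

Formulas (8) and (9) depend on $Q_1,Q_2$ only through inner products of their columns. They are therefore determined by $\Omega_1,\Omega_2$ and the $2|T|\times2|T|$ matrix $\Lambda$ with blocks $(\Sigma_i\Sigma_j)_{T,T}$. This leads to the following estimator.

1. Start from entrywise estimates of $\Omega_i$ and $\Lambda$. Project them in Frobenius norm onto the sets of symmetric matrices with spectrum in $[\kappa^{-2},\kappa^2]$ and $[0,2\kappa^4]$, respectively. Call the results $\widehat\Omega_i$ and $\widehat\Lambda$.
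2. Split $\widehat\Lambda^{1/2}=[\widehat\Phi_1,\widehat\Phi_2]$ into two blocks of $|T|$ columns, and set $\widehat Q_i=\widehat\Phi_i\widehat\Omega_i^{-1/2}$.
3. Solve the convex program $\widehat O\in\arg\min_{\|O\|_{op}\le1}\|\widehat Q_1-\widehat Q_2O\|_*$.
4. Substitute these quantities into (8), and extend by zeros to a $p\times p$ matrix $\widehat\Delta_T$.

**Lemma 6 (Stability).** In the setting of Lemma 5, suppose the initial estimates have entrywise error at most $\eta\le1/|T|$. Then $\|\widehat\Delta_T-\Delta^*\|_F\le C(|T|^3\eta)^{1/4}$.

*Proof.* Write $k=|T|$. The sets in step 1 are convex and contain the true matrices, so the projected estimates have Frobenius error at most $2k\eta$.

Let $\bar Q_i$ be the result of step 2 applied to the true matrices. Then $[\bar Q_1,\bar Q_2]$ and $[Q_1,Q_2]$ have the same Gram matrix, so (8) and (9) hold with $\bar Q_i$ in place of $Q_i$. By (1) and the spectral bounds, $\|\widehat Q_i-\bar Q_i\|_{op}$ and $\|\widehat\Omega_i^{-1/2}-\Omega_i^{-1/2}\|_{op}$ are at most $C\sqrt{k\eta}$.

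The objective in step 3 is thus uniformly within $Ck\sqrt{k\eta}$ of its population version. By (9), $\|\widehat O-O_*\|_F\le C(k^3\eta)^{1/4}$. All factors in (8) have bounded operator norm, so (2) gives the claim. □

## 6 Discussion and Future Work

No improvement in the perturbation theory of the square root can give a $d^2\log p$ guarantee under the assumptions of [1]. Such a guarantee needs a further restriction on the unchanged part of the networks.

Our hard instances contain hubs with many weak edges. They are generalized Laplacians when the injection variances are equal, and grounded Laplacians when the variances are unequal. The lower bounds do not cover grounded Laplacians with equal injection variances, or networks that are themselves of bounded degree. They are worst-case statements for large $p$, and do not conflict with the simulations in [1, 2].

Several questions remain. We have not determined the constant in the exponent of Corollary 1, or the best dependence on $k$ and $\epsilon$ in Theorem 3. When the changed nodes are unknown, the estimator of Theorem 3 solves $p^{O(k)}$ small convex programs, and a faster search would be useful.

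## References

[1] J. Cheng, A. Rayas, R. Anguluri, and G. Dasarathy. The sample complexity of differential analysis for networks that obey conservation laws.

[2] A. Rayas, R. Anguluri, J. Cheng, and G. Dasarathy. Differential analysis for networks obeying conservation laws. In *ICASSP*, 2023. arXiv:2302.00002.

[3] A. Rayas, R. Anguluri, and G. Dasarathy. Learning the structure of large networked systems obeying conservation laws. In *NeurIPS*, 2022. arXiv:2206.07083.

[4] H. Yuan, R. Xi, C. Chen, and M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 104(4):755–770, 2017.

[5] S. D. Zhao, T. T. Cai, and H. Li. Direct estimation of differential networks. *Biometrika*, 101(2):253–268, 2014.

[6] A. Gangrade, B. Nazer, and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366, 2017.

[7] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. arXiv:1805.01626.

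[8] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 2020. Theorem numbering follows arXiv:1806.03227.

[9] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[10] K. D. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

[11] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[12] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

## A Appendix

### A.1 Proof of Lemma 3

Let $N=\lfloor p/(2r)\rfloor$ and $\beta=1+2\tau$. For small $c_1$, the hypothesis forces $p\ge2r$, so $N\ge p/(4r)$. Below, $H$ stands for any of the four given matrices.

**Step 1: spreading the coordinates.** Keep the three coordinates of layer $0$. Replace every other coordinate $u$ by $N$ nodes $(u,a)$, $a\in[N]$, with independent uniform signs $\sigma_{(u,a)}$. Define $W$ by
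$$We_u=e_u\quad\text{if }\ell(u)=0,\qquad We_u=N^{-1/2}\sum_{a=1}^N\sigma_{(u,a)}e_{(u,a)}\quad\text{otherwise}.$$
Both $W$ and $|W|$ have orthonormal columns, and $|W|$ is deterministic. Put
$$K=\beta I+W(H-\beta I)W^\top,$$
using the same $W$ for both members of a pair. The spectrum of $K$ lies in $[1-\tau,1+2\tau]$. The difference within each pair is still $D$ or $D'$, extended by zeros.

**Step 2: Laplacian signs.** The matrix $H^{-2}-I$ has operator norm at most $3\tau$ and at most nine nonzero entries per row. Hence $\|H^{-2}-I\|_{1,\infty}\le9\tau$. The binomial series for the power $-1/2$ has coefficients of magnitude at most one, so
$$\|H-I\|_{1,\infty}\le\frac{9\tau}{1-9\tau}\le10\tau.$$
Summing over the four matrices, define the deterministic matrices
$$F=2\tau I+|W|\Big(\sum_H|H-\beta I|\Big)|W|^\top,\qquad A=I-F.$$
Then $\|F\|_{op}\le50\tau$, and $F\ge|K-I|$ entrywise for all four $K$ and all signs. Form the double cover
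$$B^*=\frac12\begin{pmatrix}A+K&A-K\\A-K&A+K\end{pmatrix},\tag{10}$$
and append an identity block to reach dimension $p$.

The off-diagonal entries of $B^*$ are nonpositive. A fixed orthogonal change of basis turns $B^*$ into $A\oplus K\oplus I$, whose spectrum lies in $[1-50\tau,1+50\tau]\subset[1/\kappa,\kappa]$. Thus $B^*\in\mathcal L_p(\kappa)$, and the differences are those in (7). The random signs define the two priors.

In the new basis, the data from the blocks $A$ and $I$ are independent of the rest and have the same law under both priors. It remains to compare the data from $K$.

**Step 3: a more informative experiment.** We have $0\prec\beta^2H^{-2}-I\preceq I$. Let $R$ be the lower triangular Cholesky factor of this matrix. Then $|R_{uv}|\le1$, and block tridiagonality implies that $R_{uv}=0$ unless $\ell(v)\in\{\ell(u)-1,\ell(u)\}$. By matching, the rows of $R$ in layers $0,\dots,m-1$ are the same for $H_i$ and $H_i'$.

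Index the observations from both samples by $j\in[2n]$, and let $R^{(j)}$ be the factor belonging to observation $j$. Since $\beta^2K^{-2}=I+WRR^\top W^\top$, we can write
$$\beta Y^{(j)}=Z^{(j)}+WR^{(j)}\zeta^{(j)}$$
with independent standard Gaussian vectors $Z^{(j)}$ and $\zeta^{(j)}$.

Build a bipartite graph with *node sites* $(u,a)$, carrying the signs $\sigma_{(u,a)}$, and *sample sites* $(v,j)$, carrying the signs of $\zeta_v^{(j)}$. Join $(u,a)$ to $(v,j)$ when $\ell(v)\in\{\ell(u)-1,\ell(u)\}$. A node site has $12n$ neighbors, and a sample site has at most $6N$. On the edge $e$ between $(u,a)$ and $(v,j)$, observe
$$\xi_e=\lambda_e\sigma_e+Z_e,\qquad\lambda_e=\sqrt{6/N}\;R^{(j)}_{uv}\,|\zeta_v^{(j)}|,$$
with independent standard Gaussian $Z_e$. Also reveal every magnitude $|\zeta_v^{(j)}|$, and the signs on the set $V_0$ of sample sites in layer $0$.

The original data can be simulated from this experiment by one rule under both priors. Indeed, $\beta Y^{(j)}_{(u,a)}$ is $6^{-1/2}$ times the sum of the six observations between $(u,a)$ and the sites $(\cdot,j)$. The three coordinates in layer $0$ depend only on revealed variables, fresh noise, and rows of $R^{(j)}$ common to both priors.

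Let $\mathbb P$ and $\mathbb P'$ be the two laws of this experiment. Call an edge *deep* if its node site has layer at least $m$. Replacing all deep observations by independent standard Gaussians turns $\mathbb P$ and $\mathbb P'$ into the same law $\mathbb Q$.

**Step 4: the divergence from $\mathbb Q$.** Reveal the deep observations one at a time, after everything else. Given the past, $\xi_e$ is a mixture of $\mathcal N(\pm\lambda_e,1)$ with weights $(1\pm b_e)/2$, where $b_e$ is the conditional mean of $\sigma_e$. Its Kullback–Leibler divergence from $\mathcal N(0,1)$ is at most
$$\log(1+\chi^2)=\log\big(\cosh\lambda_e^2+b_e^2\sinh\lambda_e^2\big)\le\tfrac12\lambda_e^4+\lambda_e^2b_e^2.$$
The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{e\text{ deep}}\mathbb E\big[\tfrac12\lambda_e^4+\lambda_e^2b_e^2\big],\qquad\text{where}\quad\mathbb E\big[\tfrac12\lambda_e^4\big]\le\frac{54}{N^2}.\tag{11}$$

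Fix a deep edge $e$ with node site $x$ and sample site $y$. Condition on the magnitudes, and apply Lemma 2 to the edges revealed before $e$. A path from $x$ that ends at its $l$-th sample site has $2l-1$ edges. Among these edges and $e$, each sample site occurs at most three times. A standard Gaussian satisfies $\mathbb E\zeta^{2i}\le3^i$ for $i\le3$. Each such path $\pi$ therefore contributes
$$\mathbb E\Big[\lambda_e^2\prod_{e'\in\pi}\lambda_{e'}^2\Big]\le(18/N)^{2l}.$$

At most $(72nN)^{l-1}$ of these paths end at $y$, and at most $(12n)^l(6N)^{l-1}$ end in $V_0$. The $l$-th sample site on a path from $x$ has layer at least $m-l$, so reaching $V_0$ requires $l\ge m$. Put $\gamma=72\cdot18^2\,n/N$. If $\gamma\le1/2$, then
$$\mathbb E[\lambda_e^2b_e^2]\le\frac{324}{N^2}\sum_{l\ge1}\gamma^{l-1}+\frac1{6N}\sum_{l\ge m}\gamma^l\le\frac{648}{N^2}+\frac{\gamma^m}{3N}.$$
There are at most $12nrN$ deep edges, so (11) yields
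$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le r\gamma+4rn\gamma^m.$$

The hypothesis and $N\ge p/(4r)$ imply $rn\le4c_1N^{m/(m+1)}$. For a small absolute $c_1$, this gives $r\gamma\le N^{-1/(m+1)}/64$, and then $4rn\gamma^m\le16c_1\le1/64$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1/32$, and the same holds for $\mathbb P'$. By Pinsker's inequality, each law is within $1/8$ of $\mathbb Q$ in total variation. The triangle inequality and data processing complete the proof. □

### A.2 Proofs of the Theorems

#### A.2.1 Theorem 1 and Corollary 2

Take $t=3\epsilon$ and $m=\lfloor\log(1/t)/\log(1/\rho)\rfloor$. For small $\epsilon_0$, we have $m\ge1$, $cL\le m\le CL$ and $t\le\min\{\rho^m,\tau/2\}$. Apply Lemma 1, and let $\Delta^{(0)},\Delta^{(1)}$ be the matrices in (7). Their nonzero entries have magnitude $w$ or $t$, and part (a) follows by inspection.

Since $r\le CL$ and $1/(m+1)\le C/L$, the condition in part (b) implies the hypothesis of Lemma 3. Under the two priors, the error probabilities of any test then sum to at least $3/4$. One of them is at least $3/8$, and so is the error at some pair in the support of that prior. Support recovery, or an estimate with error at most $\epsilon$, would decide the test. This proves Theorem 1. □

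For Corollary 2, formula (10) shows that
$$v=(B^*)^{-1}\mathbf 1=(A^{-1}\mathbf 1,\ A^{-1}\mathbf 1,\ \mathbf 1)$$
is the same vector for all the networks involved. Since $A^{-1}=\sum_{j\ge0}F^j$, all entries of $v$ are at least one. Let $M_X=\operatorname{diag}(v)$. Then $M_XB^*M_X$ has nonpositive off-diagonal entries, and its vector of row sums is $M_XB^*v=v$.

With injections distributed as $\mathcal N(0,M_X^2)$, the potentials of this network have the law of $M_X^{-1}Y$, so the experiments are equivalent. The new difference $M_X\Delta^*M_X$ has the same support as $\Delta^*$, and its entries are no smaller in magnitude. □

#### A.2.2 Theorem 2

We use the following standard consequence of Chebyshev's and Hoeffding's inequalities. Suppose that $O(p^2)$ quantities have unbiased estimates of variance at most $\eta^2/4$. Then the medians of $C\log p$ independent repetitions are all within $\eta$ of their targets with probability at least $1-p^{-2}$.

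The matrix $\bar\Sigma_i=\kappa^{-2}\Sigma_i$ has spectrum in $[\kappa^{-4},1]$, and
$$B_i^*=\kappa^{-1}\sum_{j\ge0}\binom{2j}j4^{-j}(I-\bar\Sigma_i)^j.$$
Truncating after degree $m$ leaves an error of at most $\kappa^3(1-\kappa^{-4})^m$ in operator norm. Choose $m=\lceil CL\rceil$ so that this error is at most $\epsilon/4$ and $2^{-m}\le\epsilon$.

The truncated series is a polynomial in $\bar\Sigma_i$ whose absolute coefficients sum to at most $2^{m+1}$. Estimate its powers by Lemma 4, using $m$ batches of size $\nu$. By Minkowski's inequality, each entry of the result has variance at most
$$4^{m+1}\,\frac{2m}\nu\Big(1+\frac{2p}\nu\Big)^{m-1}\le C_2^m\Big(\frac1\nu+\frac{p^{m-1}}{\nu^m}\Big),$$
with $C_2$ absolute. For a large absolute $C_3$, the choice $\nu=\lceil C_3^m+C_3p^{1-1/m}\rceil$ makes this at most $4^{-m}/64\le\epsilon^2/64$.

Taking medians estimates both truncated series entrywise within $\epsilon/4$, and hence both networks within $\epsilon/2$. Their difference has error at most $\epsilon$. The number of samples used is
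$$Cm\nu\log p\le C\,(Lp^{1-c/L}+\epsilon^{-C})\log p.\qquad\square$$

#### A.2.3 Theorem 3

**Part (a).** Let $\eta=c\epsilon^4/k^3$. After rescaling, Lemma 4 with $j\le2$ gives unbiased estimates of all entries of $\Sigma_i$ and $\Sigma_i\Sigma_{i'}$ with variance at most $C(1/\nu+p/\nu^2)$. Take $\nu=\lceil C(\sqrt p/\eta+\eta^{-2})\rceil$ and use medians as above. With the stated sample size, all these entries are estimated within $\eta$ with probability at least $1-p^{-2}$. We work on this event.

Compute $\widehat\Delta_T$ for every $T$ with $1\le|T|\le2k$. Let $T^*$ be a nonempty set of at most $k$ nodes containing the changed nodes. By Lemma 6, $\|\widehat\Delta_T-\Delta^*\|_F\le\epsilon/3$ whenever $T\supseteq T^*$.

Select any $\widehat T$ with $1\le|\widehat T|\le k$ such that
$$\|\widehat\Delta_T-\widehat\Delta_{\widehat T}\|_F\le2\epsilon/3\qquad\text{for all }T\supseteq\widehat T\text{ with }|T|\le2k.$$
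Such a set exists, because $T^*$ qualifies. Taking $T=\widehat T\cup T^*$ gives $\|\widehat\Delta_{\widehat T}-\Delta^*\|_F\le\epsilon$.

**Part (b).** Take $r=6$, $\delta=\tau/4$ and $\omega=\sqrt{1+\delta^2}$. Let $H_1=I$ and $H_2=I+\delta e_1e_1^\top$. Let $H_1'$ equal the identity except on the coordinates $\{1,4\}$, where it is
$$\begin{pmatrix}\omega+\delta^2&\delta\\\delta&1\end{pmatrix},$$
and let $H_2'=H_1'+\omega\delta\,e_1e_1^\top$. All four matrices are within $\tau$ of the identity in operator norm. There are only two layers, so all four are layered. Moreover,
$$(H_1')^{-1}e_1=\frac{e_1-\delta e_4}\omega,\qquad(H_2')^{-1}e_1=\frac{e_1-\delta e_4}{\omega(1+\delta)}.$$
The leading $3\times3$ blocks of the inverse squares are therefore $I$ and $\operatorname{diag}((1+\delta)^{-2},1,1)$ in both pairs. The pairs are $1$-matched.

By Lemma 3, the data under the two priors are within $1/4$ in total variation when $n\le c_1\sqrt p/36$. The differences in (7) are
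$$\frac\delta2(e_x-e_y)(e_x-e_y)^\top\qquad\text{and}\qquad\frac{\omega\delta}2(e_x-e_y)(e_x-e_y)^\top$$
for one fixed edge $\{x,y\}$. If $\epsilon_0<(\omega-1)\delta/4$, an estimate with error at most $\epsilon$ would distinguish them. Hence $n^*(\mathcal C_k^+,\epsilon)\ge c\sqrt p$. □
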